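# When Linear Value Function Approximation for Control Reduces to State Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

For a fixed policy, a linear basis can represent a Markov Decision Process (MDP) far more compactly than any state aggregation. We prove that in control this advantage disappears under simple conditions. Suppose that $d$ state features, with one weight vector per action, have inherent Bellman error $\varepsilon$, and that some action has a well-conditioned transition operator (an action that waits is enough). Then their span is within $O(\varepsilon)$ of an approximate bisimulation with exactly $d$ blocks. This holds in both the uniform and the mean-square norm, with constants independent of $d$ and of the number of states. In every MDP, a basis that approximates the optimal values of all the rewards it spans collapses in the same way. In deterministic MDPs, a small inherent Bellman error yields a cover by polynomially many prototypes. The main tool is a dimension-free stability theorem: a subspace that is almost closed under maxima is almost an aggregation.

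## 1 Introduction

A large MDP can be compressed by grouping states that behave alike [Givan et al., 2003, Ferns et al., 2004], or by restricting value functions to the span of a few features. The second approach contains the first, and for policy evaluation it is much stronger. Any subspace that contains the reward and is invariant under the transition operator, such as a Krylov space, gives exact values [Parr et al., 2008]. Comanici et al. [2015] placed both approaches in one framework of basis refinement. Their guarantee for control assumes that each basis is as large as a partition, and they set the goal of finding other bases that are stable under refinement and useful for control. The usual measure of stability in control is the *inherent Bellman error*, which records how far one backup can leave the span [Munos and Szepesvári, 2008, Zanette et al., 2020].

We show that, by this measure, a large class of MDPs has no other such bases. We study the common architecture in which the actions share state features and have their own weights. If some action can be stably inverted, every basis with small inherent Bellman error is close to an approximate bisimulation *of the same dimension* (Theorem 4.1). Nothing need be assumed about the dynamics if the basis must serve all the rewards it spans (Theorem 4.2). For arbitrary deterministic dynamics, the features can be replaced by polynomially many prototype states, where a covering argument would give exponentially many (Theorem 5.1).

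The closest earlier result is due to Chen and Jiang [2019]: a class of piecewise constant functions is closed under backups exactly when its partition is a bisimulation. There the partition is given, whereas here it is the conclusion. Jin et al. [2020] showed that exact closure under the backups of all policies forces low-rank transitions, and Lee and Oh [2024] showed that sparse transitions force a large rank. These are exact statements about the full transition kernel. Recent work on closure under optimal backups takes the features as given and studies efficient learning, including for deterministic dynamics [Golowich and Moitra, 2024, Mhammedi et al., 2026].

Our main technical contribution is a robust form of the classical fact that a finite-dimensional lattice of functions has a basis with disjoint supports (Theorem 3.1). The difficulty is to lose nothing as the dimension grows. We alternate between enlarging a partial solution and reducing its error, a scheme used by Kitaev [2024] for approximate $C^*$-algebras. His argument needs a bounded multiplication, which the mean-square norm lacks, so both steps require different proofs. As a by-product, a constant ratio between consecutive Laplacian eigenvalues forces the leading eigenvectors to describe clusters, however many clusters there are (Corollary 3.1).

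## 2 Background and notation

An MDP has a finite state space $S$, a finite action space $A$ with $|A|\ge2$, a discount $\gamma\in(0,1)$, rewards $R^a:S\to[-1,1]$, and transition operators $P^a$. Here $P^af(s)$ is the expected value of $f$ after playing $a$ in $s$. We use two norms on the space $\mathcal F_S$ of real functions on $S$: the *uniform* norm, and the *mean-square* norm of $L^2(\mu)$ for a distribution $\mu$ with full support. Each statement uses a single norm $\|\cdot\|$ throughout. Put $L=\max_a\|P^a\|\ge1$. Then $L=1$ in the uniform norm, and $L\le\sqrt{|A|}$ in the mean-square norm if $\mu$ is stationary for the uniformly random policy.

Let $X\subseteq\mathcal F_S$ be the span of a basis of size $d$. We assume that $X$ contains the constants, and write $e(h)=\operatorname{dist}(h,X)$. In the mean-square norm, $\Pi$ is the orthogonal projection on $X$. The action-value functions of the architecture are
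$$\mathcal Q(X)=\{(t_a+f_a)_{a\in A}\mid t_a\in\mathbb R,\ f_a\in X,\ \|f_a\|\le1\}.$$
Thus weights are bounded and intercepts are free.¹ Another radius amounts to rescaling the rewards. We say that $X$ has ***inherent Bellman error*** at most $\varepsilon$ if
$$e\big(R^a+\gamma P^a\max_{a'}Q_{a'}\big)\le\varepsilon\qquad\text{for all }a\in A,\ Q\in\mathcal Q(X).$$
Taking $Q=0$, and comparing $Q_{a'}\equiv f$ with $Q_{a'}\equiv-f$, gives for all $f\in X$ and $Q\in\mathcal Q(X)$
$$e(R^a)\le\varepsilon,\qquad e(P^af)\le\frac{\varepsilon}{\gamma}\|f\|,\qquad e\big(P^a\max_{a'}Q_{a'}\big)\le\frac{2\varepsilon}{\gamma}.\tag{1}$$

An ***aggregation*** $Y$ is the span of the characteristic functions of disjoint nonempty sets, called blocks. It is a ***partition*** if the blocks cover $S$. It is a ***$\xi$-bisimulation*** if
$$\operatorname{dist}(R^a,Y)\le\xi\quad\text{and}\quad\operatorname{dist}(P^ay,Y)\le\xi\|y\|\qquad\text{for all }a\in A,\ y\in Y.$$
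For a partition in the uniform norm, this says that two states of a block have rewards within $2\xi$ and next-block distributions within total variation $\xi$. This is approximate homogeneity [Dean et al., 1997, Even-Dar and Mansour, 2003], and $\xi=0$ is bisimulation. Such a partition has inherent Bellman error at most $2\xi$, because $\max_aQ_a-\max_at_a$ lies in its unit ball. Our aim is the converse.

The ***gap*** between two subspaces is the largest distance from a unit vector of either one to the other. We use two standard facts.

**(G1)** In a normed space, if $\dim V<\dim U<\infty$, some unit vector of $U$ has distance $1$ from $V$. This is the Krein–Krasnosel'skii–Milman lemma [Kato, 1980, Ch. IV, §2].

**(G2)** For subspaces of equal dimension in a Euclidean space, the two one-sided gaps coincide and equal the norm of the difference of the orthogonal projections [Golub and Van Loan, 2013].

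¹ In the uniform norm, free intercepts increase the error by a factor of at most $5$ over the usual definition with $\|Q_a\|\le1$. Shift the intercepts so that the largest is $1$. Those below $-1$ can then be raised to $-1$ without changing the maximum, after which $\|Q_a\|\le2$.

## 3 Bases that are almost closed under maxima

This section does not involve the dynamics. Since $2\max(f,g)=f+g+|f-g|$, it is enough to consider absolute values.

**Definition 3.1.** $X$ is **$\eta$-closed** if $e(|f-t|)\le\eta\|f\|$ for all $f\in X$ and $t\in\mathbb R$.

Throughout the section, $X$ is $\eta$-closed with $\eta>0$. The case $\eta=0$ follows by a limit, since $S$ has finitely many aggregations.

### 3.1 Stability in the mean-square norm

Comparing $h$ with $\Pi h$ shows that for every $h\in\mathcal F_S$ and $t\in\mathbb R$,
$$e(|h-t|)\le e(h)+\eta\|h\|.\tag{2}$$
A *$k$-family* consists of $k$ nonnegative unit functions $u_1,\dots,u_k$ with disjoint supports. Its *error* is $\max_ie(u_i)$. For $k\le d$, let $\delta_k$ be the least error of a $k$-family, with $\delta_0=0$. We will show that $\delta_d=O(\eta)$.

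We write $|z|_2$ for the Euclidean norm on $\mathbb R^k$. For a tuple of functions $F=(F_i)$, put $\|F\|^2=\sum_i\|F_i\|^2$ and $e(F)^2=\sum_ie(F_i)^2$. The first lemma says that errors do not add up over a family.

**Lemma 3.1.** *If a $k$-family has error $\delta$, then $e(\sum_ic_iu_i)\le\sqrt2(\delta+\eta)|c|_2$ for all $c\in\mathbb R^k$.*

*Proof.* Suppose first that $c\ge0$. For independent uniform signs $\sigma_i$,
$$\mathbb E\,e\Big(\sum_i\sigma_ic_iu_i\Big)^2=\sum_ic_i^2e(u_i)^2\le\delta^2|c|_2^2 .$$
Fix signs that meet this bound. Disjointness gives $|\sum_i\sigma_ic_iu_i|=\sum_ic_iu_i$, so (2) gives the bound $(\delta+\eta)|c|_2$. For general $c$, treat the positive and negative parts separately. □

Next we need a way to make $k$ functions disjoint, at a cost independent of $k$. Let $\mathcal A\subset\mathbb R^k$ be the union of the nonnegative coordinate axes. A tuple takes its values in $\mathcal A$ exactly when its members are nonnegative and have disjoint supports.

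**Lemma 3.2.** *There is a continuous map $\Theta:\mathbb R^k\to\mathcal A$ such that, for all $F\in X^k$ and $U:S\to\mathcal A$,*
$$e(\Theta\circ F)\le\tfrac12\|F-U\|+7\eta\|F\|,\qquad\|\Theta\circ F-U\|\le3\|F-U\|.$$

*Proof.* For $z\in\mathbb R^k$ and $y\in\mathbb R^k_{\ge0}$, define
$$\Psi(z)_i=z_i^4/|z|_2^3,\qquad N(y)_i=\big(y_i-\max_{j\ne i}y_j\big)_+,\qquad\Theta=N\circ\Psi,$$
where $\Psi(0)=0$ and an empty maximum is $0$.

Fix $z\neq0$. Let $i$ maximize $|z_i|$, and put $D^2=\sum_{j\ne i}z_j^2$. Then $D\le|z-p|_2$ for every $p\in\mathcal A$. For $j\ne i$ we have $z_j^2\le|z|_2^2/2$, so $\Psi(z)_j\le2^{-3/2}|z_j|$. The map $N$ deletes these coordinates and lowers the $i$th by the largest of them. Hence
$$|\Theta(z)-\Psi(z)|_2\le D/2.\tag{3}$$
Moreover $0\le|z_j|-\Psi(z)_j\le|z_j|$ for all $j$, and
$$|z_i|-\Psi(z)_i\le\tfrac32|z_i|D^2/|z|_2^2\le\tfrac34D.$$
So $\Psi(z)$ is within $\frac54D$ of the vector $(|z_j|)_j$, which is within $|z-p|_2$ of $p$. Together with (3), this proves the second claim.

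For the first claim we use Gaussian averaging, as in the Marcinkiewicz–Zygmund extension of scalar inequalities to vectors. Let $g$ be a standard Gaussian vector in $\mathbb R^k$, and let $H(x)=(x^4-6x^2+3)/\sqrt{24}$ be the normalized fourth Hermite polynomial. The variables $H(g_i)$ are orthonormal. With $G=\langle g,z\rangle/|z|_2$, we have $\mathbb E[H(g_i)\mid G]=(z_i/|z|_2)^4H(G)$ and $\mathbb E[|G|H(G)]=-1/\sqrt{12\pi}$. Therefore, for every $i$,
$$\mathbb E\big[H(g_i)\,|\langle g,z\rangle|\big]=-\Psi(z)_i/\sqrt{12\pi}.$$
Bessel's inequality, applied to the random function $(I-\Pi)|\sum_jg_jF_j|$, now gives
$$\frac{e(\Psi\circ F)^2}{12\pi}\le\mathbb E\,e\Big(\Big|\sum_jg_jF_j\Big|\Big)^2\le\eta^2\,\mathbb E\Big\|\sum_jg_jF_j\Big\|^2=\eta^2\|F\|^2 .$$
Since $\sqrt{12\pi}<7$, the first claim follows from (3). □

Lemma 3.2 controls only a sum over the $k$ functions, so it could destroy a few of them. We protect all of them by choosing their relative scales, using the fixed point argument familiar from market equilibria [Debreu, 1959].

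**Lemma 3.3.** *Let $\ell_1,\dots,\ell_k$ be continuous nonnegative functions on the positive probability vectors $\omega\in\mathbb R^k$. Suppose that $\sum_i\omega_i\ell_i(\omega)\le\theta$ for all $\omega$, and let $\theta'>\theta$. Then some $\omega$ has $\ell_i(\omega)\le\theta'$ for all $i$.*

*Proof.* For $0<t<1/k$, let $\Delta_t$ be the set of probability vectors with all entries at least $t$. Map $\omega\in\Delta_t$ to the point of $\Delta_t$ nearest to $\omega+\ell(\omega)$. By Brouwer's theorem this map has a fixed point $\omega$. There, $\langle\ell(\omega),\omega'\rangle\le\langle\ell(\omega),\omega\rangle\le\theta$ for all $\omega'\in\Delta_t$. Taking $\omega'_i=1-(k-1)t$ gives $\ell_i(\omega)\le\theta/(1-kt)$. Choose $t$ small. □

We can now show that a moderately good family can be made very good.

**Lemma 3.4.** *If $\delta_k\le1/25$, then $\delta_k\le70\eta$.*

*Proof.* Suppose that $70\eta<\delta:=\delta_k\le1/25$, and let $(u_i)$ be an optimal family. For a positive probability vector $\omega$, put
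$$U_i=\sqrt{\omega_i}\,u_i,\qquad F_i=\Pi U_i,\qquad w_i=(\Theta\circ F)_i/\sqrt{\omega_i}.$$
The $w_i$ are nonnegative, have disjoint supports, and depend continuously on $\omega$. Since $\|F\|\le1$ and $\|F-U\|\le\delta$, Lemma 3.2 gives
$$\sum_i\omega_i\Big(e(w_i)^2+\frac{\|w_i-u_i\|^2}{100}\Big)\le\Big(\frac\delta2+7\eta\Big)^2+\frac{9\delta^2}{100}\le0.45\,\delta^2 .$$
By Lemma 3.3, some $\omega$ makes every bracket on the left at most $0.49\,\delta^2$. Then $e(w_i)\le0.7\delta$ and $\|w_i\|\ge1-7\delta\ge0.72$. The normalized $w_i$ have error less than $\delta$, a contradiction. □

The last lemma says that a very good family can be enlarged to a moderately good one.

**Lemma 3.5.** *If $\eta\le10^{-11}$, $k<d$ and $\delta_k\le70\eta$, then $\delta_{k+1}\le1/25$.*

*Proof.* Let $(u_i)$ be an optimal family, with supports $S_i$. Since $k<d$, there is a unit $f\in X$ orthogonal to every $u_i$. Put $c_i=\langle|f|,u_i\rangle$ and $C=|c|_2\le1$, and let $\tau=10^{-3}$.

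*Case $C\le\tau$: we add $|f|$ to the family.* Let $B_i=\{s\in S_i:|f(s)|>c_iu_i(s)/\tau\}$, which is empty if $c_i=0$. Remove $B_i$ from the support of $u_i$, and remove $\bigcup_i(S_i\setminus B_i)$ from the support of $|f|$. The resulting $k+1$ functions have disjoint supports.

When $c_i>0$, the squared norm removed from $u_i$ is at most $(\tau/c_i)\langle|f|,u_i\rangle=\tau$. The squared norm removed from $|f|$ is at most $\sum_i(c_i/\tau)c_i\le\tau$. Since $e(|f|)\le\eta$, the error after normalizing is at most $(70\eta+\sqrt\tau)/\sqrt{1-\tau}<1/25$.

*Case $C>\tau$: we split one member.* Let $f^\pm$ be the positive and negative parts of $f$. Put $M=2/C^2$ and $v_i^\pm=\min(Mc_iu_i,f^\pm)$. For any signs $\sigma_i$, the function $h=M\sum_i\sigma_ic_iu_i$ satisfies
$$\sum_i\sigma_iv_i^\pm=\tfrac12\big(|h+f^\pm|-|h-f^\pm|\big).$$
We have $\|h\|=2/C$ and $e(f^\pm)\le\eta/2$, and Lemma 3.1 gives $e(h)\le101\eta\|h\|$. By (2),
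$$e\Big(\sum_i\sigma_iv_i^\pm\Big)\le e(h)+e(f^\pm)+\eta(\|h\|+1)\le\theta:=210\eta/C.$$
Averaging the square over the signs gives $\sum_ie(v_i^\pm)^2\le\theta^2$. Hence some $i$ with $c_i>0$ satisfies
$$\|f\,1_{S_i}\|^2+\frac{e(v_i^+)^2+e(v_i^-)^2}{2\theta^2}\le Mc_i^2,$$
because the left sides sum to at most $2$ and the right sides sum to $2$. In particular, $e(v_i^\pm)\le420\eta c_i/C^2$.

Orthogonality gives $\langle f^\pm,u_i\rangle=c_i/2$. Using $(x-y)_+\,y\le x^2/4$ with $x=f^\pm$ and $y=Mc_iu_i$, we get
$$\|v_i^\pm\|\ge\langle v_i^\pm,u_i\rangle\ge\frac{c_i}2-\frac{\|f\,1_{S_i}\|^2}{4Mc_i}\ge\frac{c_i}4.$$
Replace $u_i$ by the normalizations of $v_i^+$ and $v_i^-$. Their supports are disjoint subsets of $S_i$, and their errors are at most $1680\eta/\tau^2<1/25$. □

**Theorem 3.1.** *Let $X$ be $\eta$-closed in the mean-square norm, with $\eta\le10^{-11}$. Then there is an aggregation $Y$ with exactly $d$ blocks such that $\operatorname{gap}(X,Y)\le600\eta$. The states outside the blocks have total mass at most $(600\eta)^2$.*

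*Proof.* Alternating Lemmas 3.5 and 3.4 gives a $d$-family $(u_i)$ with error at most $70\eta$. Let $Z$ be its span. By Lemma 3.1 and (G2), $\operatorname{gap}(X,Z)\le101\eta$.

It remains to make each $u=u_i$ constant on its support. For $t\ge0$, inequality (2) gives $e((u-t)_+)\le71\eta$, and so $\operatorname{dist}((u-t)_+,Z)\le172\eta$. By disjointness, the projection of $(u-t)_+$ on $Z$ is $\langle(u-t)_+,u\rangle u$. This coefficient moves continuously from $1$ to $0$ as $t$ grows, so we can choose $t$ to make it $1/2$. With $B=\{u>t\}$, we have pointwise
$$|u-2t\,1_B|=2\,|(u-t)_+-u/2|.$$
Thus the angle between $u$ and $1_B$ has sine at most $344\eta$, and $e(1_B/\|1_B\|)\le414\eta$.

Let $Y$ be the aggregation whose blocks are these $d$ sets. By Lemma 3.1 and (G2), its gap from $X$ is at most $415\sqrt2\,\eta<600\eta$. The mass outside the blocks equals $\operatorname{dist}(1,Y)^2$, and $1\in X$. □

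The construction of $Z$ used Definition 3.1 only for $t=0$, and did not use the constants. Without intercepts, one therefore still obtains $d$ nonnegative features with disjoint supports.

### 3.2 Stability in the uniform norm

Here the argument is shorter, because thresholding removes small errors at all states at once. Define the feature distance
$$\rho(s,s')=\max\{f(s)-f(s')\mid f\in X,\ \|f\|\le1\}.$$
For $t<t'$, the *ramp* of $f$ from $t$ to $t'$ is $(|f-t|-|f-t'|)/(t'-t)$. It takes values in $[-1,1]$, equals $-1$ where $f\le t$, and equals $1$ where $f\ge t'$. We call a pair of sets $(B,C)$ *$\theta$-separated* if some $g:S\to[-1,1]$ with $e(g)\le\theta$ equals $1$ on $B$ and $-1$ on $C$. This relation is symmetric.

**Theorem 3.2.** *Let $X$ be $\eta$-closed in the uniform norm, with $\eta\le1/24$. Then $\rho(s,s')\le1$ is an equivalence relation with exactly $d$ classes, and its partition $Y$ satisfies $\operatorname{gap}(X,Y)\le3\eta$.*

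*Proof.* Suppose that $f$ attains $D=\rho(s,s')>0$. Its ramp from $f(s')$ to $f(s)$ is within $2\eta/D$ of some $f'\in X$. Hence
$$2-4\eta/D\le f'(s)-f'(s')\le D\|f'\|\le D+2\eta,$$
that is, $D(2-2\eta-D)\le4\eta$. The left side is concave in $D$, and exceeds $4\eta$ both at $D=3\eta$ and at $D=1$. So every distance is below $3\eta$ or above $1$. By the triangle inequality, $\rho\le1$ is an equivalence relation. Every unit vector of $X$ is then within $3\eta$ of $Y$.

The same ramp shows that two inequivalent states are $3\eta$-separated. Now suppose that $(B_1,C)$ and $(B_2,C)$ are $3\eta$-separated, and let $f\in X$ be the sum of the two approximating functions. Since $3\eta\le1/8$, we have $\|f\|\le9/4$, with $f\le-7/4$ on $C$ and $f\ge-1/4$ on $B_1\cup B_2$. The ramp of $f$ between these levels is within $2\eta(9/4)/(3/2)=3\eta$ of $X$. So $(B_1\cup B_2,C)$ is again $3\eta$-separated.

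Taking unions on each side in turn, we see that every $\pm1$-valued function in $Y$ is within $3\eta$ of $X$. By convexity, so is the unit ball of $Y$. Finally, (G1) gives $\dim Y=d$. □

### 3.3 Example: proto-value functions

Let $P$ be an irreducible chain that is reversible with respect to $\mu$, and let $0=\lambda_1<\lambda_2\le\cdots$ be the eigenvalues of $I-P$. The first $d$ eigenfunctions are the proto-value functions of Mahadevan [2005]. The *conductance* of a set $B$ is the probability of leaving $B$ in one step, starting from $\mu$ conditioned on $B$.

**Corollary 3.1.** *Let $2\le d<|S|$ and suppose that $\eta=\sqrt{\lambda_d/\lambda_{d+1}}\le10^{-11}$. Then the span $X$ of the first $d$ eigenfunctions has mean-square gap at most $600\eta$ from an aggregation with $d$ blocks. Moreover, there are $d$ disjoint sets, each of conductance at most $7\sqrt{\lambda_d}$.*

*Proof.* Let $\mathcal E(f)=\frac12\sum_{s,s'}\mu(s)P(s,s')(f(s)-f(s'))^2$. For $f\in X$,
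$$\lambda_{d+1}\,e(|f-t|)^2\le\mathcal E(|f-t|)\le\mathcal E(f)\le\lambda_d\|f\|^2,$$
so Theorem 3.1 applies.

For the second claim, take a $d$-family with error at most $70\eta$. Define $w_i$ as in Lemma 3.4, but with the map $z\mapsto N(|z_1|,\dots,|z_d|)$ in place of $\Theta$. This map fixes $\mathcal A$. It is $3$-Lipschitz, because each coordinate is $2$-Lipschitz and two images differ in at most two coordinates. Hence
$$\sum_i\omega_i\big(\mathcal E(w_i)/\lambda_d+100\|w_i-u_i\|^2\big)\le9+900(70\eta)^2<10.$$
Lemma 3.3 makes each bracket at most $10$, and then $\mathcal E(w_i)\le22\lambda_d\|w_i\|^2$ with $w_i\ne0$. By Cheeger's sweep argument [Lee et al., 2014], the support of any nonzero $w\ge0$ contains a set of conductance at most $\sqrt{2\mathcal E(w)}/\|w\|$. □

For comparison, Lee et al. [2014] obtain $d$ sets of conductance $O(d^2\sqrt{\lambda_d})$ with no gap assumption. They remove the factor depending on $d$ under a gap of order $\log^2d$, giving up a fraction of the sets. Kwok et al. [2013] approximate a single eigenfunction by a step function. Peng et al. [2017] relate the eigenspace to clusters that are assumed to exist.

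## 4 Using stability to characterize bases for control

A backup applies $P^a$ after the maximum, and this can hide the nonlinearity. The following condition prevents that.

**Definition 4.1.** For $\kappa>0$, an MDP is **$\kappa$-invertible** if some $P=\sum_a\alpha_aP^a$ with $\sum_a|\alpha_a|\le1$ satisfies $\|Ph\|\ge\kappa\|h\|$ for all $h\in\mathcal F_S$.

Taking $h=1$ shows that $\kappa\le1$. One suitable action is enough, whatever the other actions do. An action that leaves the state unchanged gives $\kappa=1$ in both norms. An action that follows a fixed permutation of $S$ with probability $p>1/2$, and an arbitrary kernel otherwise, gives $\kappa=2p-1$. (In the mean-square norm, both parts should preserve $\mu$.)

**Lemma 4.1.** *In a $\kappa$-invertible MDP, a space with inherent Bellman error at most $\varepsilon$ is $\eta$-closed with $\eta=4\varepsilon/(\gamma\kappa)$.*

*Proof.* Let $f\in X$ with $\|f\|\le1$, and put $h=|f-t|-|t|$, so that $\|h\|\le1$. Assign $f-t$ to one action and $t-f$ to the others. Then (1) gives $e(Ph)\le2\varepsilon/\gamma$.

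Suppose that $D=e(h)>0$, and note that $D\le1$. The space $P(X+\mathbb Rh)$ has dimension $d+1$. By (G1) it contains a unit vector $P(g+ch)$, with $g\in X$, at distance $1$ from $X$. Since $\|g+ch\|\le1/\kappa$, we have $|c|\le1/(\kappa D)$ and $\|g\|\le2/(\kappa D)$. Using (1) again,
$$1\le e(Pg)+|c|\,e(Ph)\le\frac{4\varepsilon}{\gamma\kappa D}.\qquad\square$$

**Theorem 4.1.** *Let $X$ have dimension $d$ and inherent Bellman error at most $\varepsilon$ in a $\kappa$-invertible MDP. Put $\eta=4\varepsilon/(\gamma\kappa)$.*

*(a) In the uniform norm, if $\eta\le1/24$, there is a partition $Y$ with exactly $d$ blocks and $\operatorname{gap}(X,Y)\le\beta:=3\eta$.*

*(b) In the mean-square norm, if $\eta\le10^{-11}$, there is an aggregation $Y$ with exactly $d$ blocks and $\operatorname{gap}(X,Y)\le\beta:=600\eta$. The states outside its blocks have mass at most $\beta^2$.*

*In both cases, $Y$ is a $4L\beta$-bisimulation.*

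*Proof.* Lemma 4.1 and Theorems 3.1 and 3.2 provide $Y$. Every $h\in\mathcal F_S$ satisfies
$$\operatorname{dist}(h,Y)\le e(h)+\beta(\|h\|+e(h))\le2e(h)+\beta\|h\|.$$
Hence $\operatorname{dist}(R^a,Y)\le2\varepsilon+\beta\le2\beta$. A unit $y\in Y$ is within $\beta$ of some $f\in X$ with $\|f\|\le2$, so (1) gives $e(P^ay)\le L\beta+2\varepsilon/\gamma$. Therefore $\operatorname{dist}(P^ay,Y)\le3L\beta+4\varepsilon/\gamma\le4L\beta$. □

In case (a), the basis can thus be replaced by a partition of the same size whose inherent Bellman error is at most $96\varepsilon/(\gamma\kappa)$. The following examples show the role of each hypothesis.

**Evaluation versus control.** Take a cycle of $n\ge3$ states, with reward $\cos(2\pi s/n)$ and a single action that steps forward. The three features $1$, $\cos(2\pi s/n)$ and $\sin(2\pi s/n)$ are exactly closed under backups. Now add a waiting action with the same reward. Every basis with uniform error below $\gamma/96$ then has all $n$ dimensions.

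Indeed, Theorem 4.1 gives a $\xi$-bisimulation with $\xi<1/2$. Stepping must map blocks into blocks, so the blocks are the cosets of a subgroup of $\mathbb Z_n$. On a nontrivial subgroup the reward has mean $0$ and takes the value $1$, which would force $\xi\ge1/2$.

**Invertibility.** Suppose that the features $\phi_i\ge0$ sum to one and span the rewards, and that the next-state distributions are $\sum_i\phi_i(s)\nu_i^a$. Then $\varepsilon=0$, however far the features are from an aggregation. These are low-rank MDPs [Jin et al., 2020].

**Separate weights.** On the cycle with two actions, require both actions to use the same weights on the three features. This smaller class is closed under backups up to $O(1/n)$, so the theorem does not extend to arbitrary state-action features.

We now drop the condition on the dynamics. A basis is often meant to serve many tasks, and for a fixed policy any invariant subspace contains the values of all the rewards it spans. In control, only aggregations have this property. Write $V_r^*$ for the optimal value function under the rewards $r=(r_a)_{a\in A}$.

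**Theorem 4.2.** *Consider any MDP, with the mean-square norm. Suppose that $e(V_r^*)\le\varepsilon$ for all $r\in\mathcal Q(X)$, and that $\eta=50L^2\varepsilon\le10^{-11}$. Then there is an aggregation $Y$ with exactly $d$ blocks such that $\operatorname{gap}(X,Y)\le600\eta$ and*
$$\operatorname{dist}(P^ay,Y)\le(1200L+1/\gamma)\,\eta\,\|y\|\qquad\text{for all }a\in A,\ y\in Y.$$

*Proof.* A sufficiently negative intercept disables an action, so the hypothesis also holds for every nonempty subset of the actions. By homogeneity, $e(V_r^*)\le\varepsilon\max_a\|f_a\|$ whenever $r_a=t_a+f_a$ with $f_a\in X$.

Keep a single action $a$, and let $K=(I-\gamma P^a)^{-1}$. For $f\in X$ we have $e(Kf)\le\varepsilon\|f\|\le2L\varepsilon\|Kf\|$. By (G2), every $v\in X$ is within $2L\varepsilon\|v\|$ of $KX$. Applying $I-\gamma P^a$ gives
$$e(\gamma P^av)\le4L^2\varepsilon\|v\|\qquad(v\in X).\tag{4}$$

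Now keep two actions $a,b$, and fix $f\in X$ with $\|f\|\le1$. For $t\ge0$ and $v\in X$ with $\|v\|\le2$, let $V(t,v)$ be the optimal value function for the rewards
$$r_a=f-t-\gamma\Pi P^av,\qquad r_b=-\gamma\Pi P^bv .$$
It is continuous in $(t,v)$.

Suppose that $v=\Pi V(t,v)$, and put $u=V(t,v)-v$. Then $\|u\|=e(V(t,v))\le3L\varepsilon$. The Bellman equation reads
$$V(t,v)=\max(f-t+z_a,\ z_b),\qquad z_j=\gamma P^ju+\gamma(I-\Pi)P^jv\quad(j=a,b).$$
By (4), $\|z_j\|\le11L^2\varepsilon$. Therefore
$$\|v-(f-t)_+\|\le\|u\|+\|z_a\|+\|z_b\|\le25L^2\varepsilon.\tag{5}$$

It remains to show that such a $v$ exists. Since $\|(f-t)_+\|\le1$, inequality (5) shows that the map $v\mapsto v-\Pi V(t,v)$ has no zero on the sphere $\|v\|=2$. Its Brouwer degree on the ball is thus the same for all $t\ge0$. For large $t$, action $b$ is optimal at all states for all $v$ in the ball, so the map is linear. Having no zero on the sphere, it is invertible and has degree $\pm1$. Hence a zero exists for every $t\ge0$.

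By (5), $e(|f-t|)=2e((f-t)_+)\le\eta$. Replacing $f$ by $-f$ covers $t<0$. So $X$ is $\eta$-closed, and Theorem 3.1 provides $Y$. Finally, replacing both projections in $(I-\Pi)P^a\Pi$ by the projection on $Y$ changes this operator by at most $1200L\eta$. With (4), this gives the last claim. □

## 5 Prototypes for deterministic dynamics

Deterministic MDPs need not be invertible, since walls and resets merge states. We show that in this case the features still describe only a few distinguishable states. These serve as prototypes in the sense of Comanici et al. [2015]. We use the uniform norm and write $P^af=f\circ\tau_a$.

**Theorem 5.1.** *Let $X$ have dimension $d$ and inherent Bellman error at most $\varepsilon$ in a deterministic MDP. Let $m\ge2$ be an integer with $20m^2\varepsilon\le\gamma$, and put $q=m(|A|-1)$ and $j=\lceil\log_qd\rceil$. There is a set $J\subseteq S$ with*
$$|J|\le|A|^4\,d^{\,1+2\log_q|A|}\le|A|^4d^3$$
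*and the following property. Every state at the end of a path of length $2j+2$ has a prototype in $J$ such that, under every action sequence, their rewards differ by at most $16\varepsilon/\gamma$ at every step.*

*Proof.* Put $\eta=2\varepsilon/\gamma\le1/(10m^2)$. By (1) and scaling, for all $f_{a'}\in X$ and $t_{a'}\in\mathbb R$,
$$e\big(\max_{a'}(t_{a'}+f_{a'})\circ\tau_a\big)\le\eta\max_{a'}\|f_{a'}\|.\tag{6}$$

*Nearby states stay together.* Suppose that $f$ attains $D=\rho(z,z')>0$, and let $g$ be its ramp from $f(z')$ to $f(z)$. By (6),
$$e(g\circ\tau_a)\le2\eta/D.\tag{7}$$
If $z=\tau_as$, $z'=\tau_as'$ and $D>6\eta$, this error is below $1/3$. The approximating function then has norm below $4/3$, and its values at $s$ and $s'$ differ by more than $4/3$. Consequently,
$$\rho(s,s')\le1\quad\Longrightarrow\quad\rho(\tau_as,\tau_as')\le6\eta\le1.\tag{8}$$

*Each backup merges $q$ separations.* Put $\theta=1/(2m)$. Suppose that at most $q$ pairs $(B_i,C)$ are $\theta$-separated. We claim that for every $a$, the pair $(\tau_a^{-1}\bigcup_iB_i,\ \tau_a^{-1}C)$ is $\theta$-separated.

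Arrange the approximating functions in $|A|-1$ groups of size $m$, with repetitions if needed. Each group sum lies in $X$ and has norm at most $m+\frac12$. Let $F$ be the maximum of these sums, and put $t=\frac12-m$. Then $F\le t$ on $C$, and $F\ge t+1$ on $\bigcup_iB_i$. The function
$$g=1+2\max(F,t)-2\max(F,t+1)$$
takes values in $[-1,1]$, and equals $-1$ on $C$ and $1$ on $\bigcup_iB_i$. Both maxima have $|A|$ terms. So (6) gives $e(g\circ\tau_a)\le4\eta(m+\frac12)\le5m\eta\le\theta$, which proves the claim.

*Counting.* Let $\tau=\tau_{a_1}\circ\cdots\circ\tau_{a_{2j+1}}$. Suppose that $d+1$ states $s_i$ have images $z_i=\tau s_i$ at pairwise distance above $1$. Choose $c\ne0$ such that $\sum_ic_if(s_i)=0$ for all $f\in X$. Since $1\in X$, the sets $Z^\pm=\{z_i:\pm c_i>0\}$ are both nonempty, and so each has at most $d\le q^j$ elements.

By (7), the preimages under $\tau_{a_1}$ of any $z\in Z^+$ and $z'\in Z^-$ are $\theta$-separated. For each fixed $z'$, use the next $j$ maps to merge the points of $Z^+$. Then use the last $j$ maps to merge the points of $Z^-$. This shows that $(\tau^{-1}Z^+,\tau^{-1}Z^-)$ is $\theta$-separated. Its approximating function $f\in X$ has $\sum_ic_if(s_i)>0$, a contradiction.

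Hence $\tau(S)$ is covered by $d$ balls of $\rho$-radius $1$. By (8), each set $\tau_a(\tau(S))$ is covered by $d$ balls of radius $6\eta$. Let $J$ consist of all their centres, so that $|J|\le d|A|^{2j+2}$. This gives the stated bounds, since $j\le1+\log_qd$ and $q\ge|A|$.

By (8), a state and its prototype remain within $6\eta$ under every action sequence. By (1), their rewards then differ by at most $2\varepsilon+6\eta(1+\varepsilon)\le16\varepsilon/\gamma$. □

If every state has a predecessor, the prototypes cover all of $S$. For deterministic dynamics, the bisimulation metric of Ferns et al. [2004], with weights $1-\gamma$ and $\gamma$, is the largest discounted average of reward differences over action sequences. So $J$ is then a cover of radius $16\varepsilon/\gamma$ in that metric. For a fixed number of actions, the exponent of $d$ tends to $1$ as $\varepsilon\to0$.

## 6 Discussion

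For state features with separate action weights, and in any MDP with a well-conditioned action, a small inherent Bellman error forces the basis to be close to an approximate bisimulation of the same size. A refinement procedure that runs until its basis is nearly closed under optimal backups must therefore end near an aggregation, whichever features it adds along the way. This offers an explanation for the appearance of full partitions in the control guarantee of Comanici et al. [2015].

The results have limits. They do not constrain a basis that only has to represent one value function, and they do not cover weights shared between actions. They measure the function class and the error in the same norm, so they do not address the mixed definition with a uniformly bounded class and a mean-square error. The threshold $10^{-11}$ is absolute but very small, and we have not tried to optimize it. Finally, the uniform-norm partition can be computed from $\rho$ by linear programming, whereas the mean-square proof uses Brouwer's theorem. Whether the blocks of Theorem 3.1 can be found in polynomial time remains open.

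## References

J. Chen and N. Jiang. Information-Theoretic Considerations in Batch Reinforcement Learning. In *ICML*, 2019.

G. Comanici, D. Precup, and P. Panangaden. Basis Refinement Strategies for Linear Value Function Approximation in MDPs. In *NIPS*, 2015.

T. Dean, R. Givan, and S. Leach. Model Reduction Techniques for Computing Approximately Optimal Solutions for Markov Decision Processes. In *UAI*, 1997.

G. Debreu. *Theory of Value*. Wiley, 1959.

E. Even-Dar and Y. Mansour. Approximate Equivalence of Markov Decision Processes. In *COLT*, 2003.

N. Ferns, P. Panangaden, and D. Precup. Metrics for Finite Markov Decision Processes. In *UAI*, 2004.

R. Givan, T. Dean, and M. Greig. Equivalence Notions and Model Minimization in Markov Decision Processes. *Artificial Intelligence*, 147:163–223, 2003.

N. Golowich and A. Moitra. Linear Bellman Completeness Suffices for Efficient Online Reinforcement Learning with Few Actions. In *COLT*, 2024.

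G. H. Golub and C. F. Van Loan. *Matrix Computations*. Johns Hopkins University Press, 4th edition, 2013.

C. Jin, Z. Yang, Z. Wang, and M. I. Jordan. Provably Efficient Reinforcement Learning with Linear Function Approximation. In *COLT*, 2020.

T. Kato. *Perturbation Theory for Linear Operators*. Springer, 2nd edition, 1980.

A. Kitaev. Almost-Idempotent Quantum Channels and Approximate $C^*$-Algebras. arXiv:2405.02434, 2024.

T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan, and L. Trevisan. Improved Cheeger's Inequality: Analysis of Spectral Partitioning Algorithms through Higher Order Spectral Gap. In *STOC*, 2013.

J. Lee and M. Oh. Demystifying Linear MDPs and Novel Dynamics Aggregation Framework. In *ICLR*, 2024.

J. R. Lee, S. Oveis Gharan, and L. Trevisan. Multiway Spectral Partitioning and Higher-Order Cheeger Inequalities. *Journal of the ACM*, 61(6), 2014.

S. Mahadevan. Proto-Value Functions: Developmental Reinforcement Learning. In *ICML*, 2005.

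Z. Mhammedi, A. Rakhlin, and N. Okolo. End-to-End Efficient RL for Linear Bellman Complete MDPs with Deterministic Transitions. arXiv:2603.23461, 2026.

R. Munos and Cs. Szepesvári. Finite-Time Bounds for Fitted Value Iteration. *Journal of Machine Learning Research*, 9:815–857, 2008.

R. Parr, L. Li, G. Taylor, C. Painter-Wakefield, and M. L. Littman. An Analysis of Linear Models, Linear Value-Function Approximation, and Feature Selection for Reinforcement Learning. In *ICML*, 2008.

R. Peng, H. Sun, and L. Zanetti. Partitioning Well-Clustered Graphs: Spectral Clustering Works! *SIAM Journal on Computing*, 46(2), 2017.

A. Zanette, A. Laz
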